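# Does Sharpness-Aware Minimization Still Minimize Sharpness After Eigenvalues Cross?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Ma and Li proved that full-batch Sharpness-Aware Minimization (SAM) descends the top Hessian eigenvalue along a manifold of minimizers, as long as that eigenvalue is simple. We show that no guarantee on sharpness extends past an eigenvalue crossing in general. We construct an analytic loss on $\mathbb R^4$ on which the subgradient flow of the top eigenvalue, and SAM with batch size one, send the sharpness to zero. In the same small-step limit, full-batch SAM from a random initialization sends every nonzero Hessian eigenvalue to infinity in finite rescaled time. The example rests on an exact limit theorem through crossings, valid for well-conditioned losses with decoupled residuals. The limit has memory and is not an ODE on the manifold. We also show that every sharpness landscape is uniformly close to one that SAM climbs, and we find the curvature threshold at which a flattest minimizer starts to repel SAM.

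## 1 Introduction

Overparametrized models have many interpolating solutions, and the optimizer decides which one is found. SAM (Foret et al., 2021) is designed to choose a flat one. With learning rate $\eta$ and perturbation radius $\rho$, its full-batch update is

$$x(t+1)=x(t)-\eta\nabla L\Big(x(t)+\rho\frac{\nabla L(x(t))}{\|\nabla L(x(t))\|}\Big).\tag{1}$$

Wen, Ma and Li (2022, Theorem 4.5) explain why this works. Suppose $\eta\ln(1/\rho)$ and $\rho/\eta$ are small and a non-degeneracy assumption holds. Then SAM reaches a manifold $\Gamma$ of minimizers and, in the time $\tau=\eta\rho^2t$, tracks the flow $\dot X=-\frac12\nabla_\Gamma\lambda_1(\nabla^2L(X))$.

The theorem requires $\lambda_1>\lambda_2$ along the flow. However, the flow lowers $\lambda_1$ without regard to $\lambda_2$, so it can close the gap by itself. One might expect the assumption to be a technicality, with SAM continuing along the subgradient flow of $\lambda_1$.

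We show that this expectation fails, already in the family of toy losses that Wen et al. use in their Figure 1:

$$L(p,y)=\tfrac12F_1(p)\,y_1^2+\tfrac12F_2(p)\,y_2^2,\qquad p\in\mathbb R^d,\ y\in\mathbb R^2.\tag{2}$$

Our contributions are the following.

1. We identify the limit of SAM through eigenvalue crossings, for a class of losses containing (2), wherever the nonzero Hessian eigenvalues are within a factor $2/\sqrt3$ of each other (Theorem 4.2).
2. We give a loss of the form (2) on which this limit drives both nonzero eigenvalues to infinity, from almost every initialization (Theorem 5.1). The same construction makes SAM climb any prescribed landscape (Theorem 5.2).
3. We determine when a flattest minimizer at a crossing repels SAM on a one-dimensional manifold. It does so even when $F_1,F_2$ are affine (Theorem 5.3).

| Dynamics | What it descends | Sharpness on the loss of Theorem 5.1 |
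|---|---|---|
| Subgradient flow of $\lambda_1$ | top eigenvalue | tends to $0$ |
| Limit of SAM with batch size one | trace | tends to $0$ |
| Limit of full-batch SAM | an eigenvalue selected by the past | tends to $\infty$ in finite time |

The key mechanism is that alignment between the gradient and the Hessian has a memory. While one eigendirection dominates, the others shrink geometrically for $\Theta(\eta^{-1}\rho^{-2})$ steps. A direction that later becomes the sharpest needs a comparable time to regrow, and meanwhile SAM descends the wrong eigenvalue. Regrowth is also slower than decay, so successive overshoots can increase.

## 2 Related Works

**Dynamics of SAM.** Bartlett et al. (2023) show that SAM on a quadratic oscillates along the top eigenvector. We use their potential function, and their idea of propagating a density bound to show that a coordinate is not annihilated. Dai et al. (2023) study drift along minimizers in simple models. Compagnoni et al. (2023) and Luo et al. (2024) derive SDE approximations for $O(1/\eta)$ steps. The latter obtain top-eigenvalue regularization assuming alignment and an eigengap. Si and Yun (2023) prove non-convergence at constant $\rho$, with errors that vanish as $\rho\to0$. The effects we find persist in that limit.

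**Sharpness and oscillation in other methods.** The limiting-flow framework comes from Li et al. (2022) and Arora et al. (2022). Damian et al. (2021) and Li et al. (2022) give examples in which gradient noise makes SGD cycle. Our examples use no noise. At the edge of stability, Damian et al. (2023) describe how sharpness overshoots $2/\eta$ while an unstable mode regrows, and Cohen et al. (2025) model several unstable eigenvalues by a time-averaged flow.

**Delayed bifurcations and ratchets.** Delayed loss of stability is classical in slow–fast systems (Neishtadt, 1987; Baesens, 1991). Our switching rule is an entry–exit relation in the sense of De Maesschalck and Schecter (2016). Following competing populations on a logarithmic scale is also a known idea (Durrett and Mayberry, 2011). Our main example borrows the design of a flashing ratchet (Reimann, 2002), except that SAM generates the switching itself.

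**Comparison with Wen et al. (2022).** Their theorem covers general losses until the first crossing. Our limit theorem covers a smaller class, agrees with their flow until that time, and continues beyond it. We know of no published description of the iteration (1) past a crossing on this time scale.

## 3 Notations and Assumptions

We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\nabla^2L$, and $\nabla_\Gamma$ for the Riemannian gradient on $\Gamma$. The limit of gradient flow on $L$ from $x$ is $\Phi(x)$, and $U=\{x:\Phi(x)\in\Gamma\}$.

**Setting 3.1 (Decoupled residuals).** The parameter splits into blocks $x=(p,x^1,\dots,x^M)\in\mathbb R^D$, and

$$L(x)=\mathcal L\big(p,\tfrac12h_1(x^1)^2,\dots,\tfrac12h_M(x^M)^2\big),$$

where $\mathcal L$ and the $h_k$ are real-valued and $C^\infty$, and $\mathcal L(p,0)=0$. Let $F_k(x)$ be the partial derivative of $\mathcal L$ in the argument $\frac12h_k^2$. Put

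$$\Gamma=\{x:\ h_k=0,\ \nabla h_k\ne0,\ F_k>0\text{ for all }k\}.$$

The setting contains (2). It also contains diagonal linear networks on the standard basis, such as $\frac12\sum_k(u_kv_k-1)^2$.

Define

$$\mu_k=F_k\|\nabla h_k\|^2,\qquad n_k=\nabla h_k/\|\nabla h_k\|.$$

On $\Gamma$ we have $\nabla^2L=\sum_k\mu_kn_kn_k^\top$ with orthonormal $n_k$. Thus the $\mu_k$ are the nonzero eigenvalues, labelled smoothly instead of by size. We call a point of $\Gamma$ *well-conditioned* if $\max_k\mu_k^2<\frac43\min_k\mu_k^2$.

The manifold assumption of Wen et al. (2022, Section 3) holds here. As recalled there, $U$ is therefore open, $\Phi$ is $C^1$ on $U$, and $\partial\Phi$ is the tangent projection at points of $\Gamma$.

**The limit regime.** All limits are taken along an arbitrary sequence with $\eta\to0$ and $\rho/\eta\to0$. This includes the regime of Wen et al. The loss and the initialization $x_{\rm init}$ do not depend on $\eta,\rho$. Neither do the constants $c,C>0$, which may change from line to line.

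Like Wen et al., we need a non-degeneracy condition at the end of the first phase of training. Ours says that no residual has become exponentially small.

**Assumption 3.2.** Let $t_{\rm I}=\lceil\ln^2(1/\rho)/\eta\rceil$. The iterates are defined up to step $t_{\rm I}$, and $\eta\rho^2\ln|h_k(x(t_{\rm I}))|\to0$ for every $k$.

For two residuals we prove this assumption, so none of our counterexamples is conditional on it.

**Theorem 3.3.** Let $M=2$ and let $x_{\rm init}$ have a density. Suppose that almost surely $x_{\rm init}\in U$, and $\Phi(x_{\rm init})$ is well-conditioned with $\mu_1\ne\mu_2$. Then the iterates are defined up to $t_{\rm I}$ with probability tending to one, and the limits in Assumption 3.2 hold in probability.

The proof is in Appendix C.

## 4 The Limit of Full-Batch SAM Through Crossings

### 4.1 SAM Follows a Flow with Memory

Let $\psi(\xi)=\ln(2e^{2\xi}-1)$, which has the sign of $\xi$.

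**Definition 4.1 (Memory flow).** A memory flow on $[0,T]$ consists of a continuous path $X$ of well-conditioned points of $\Gamma$ and continuous *debts* $w_1,\dots,w_M\ge0$ with $w(0)=0$. The interval $[0,T)$ splits into finitely many *swings* $[\tau_i,\tau_{i+1})$, each with a *leader* $j$. Throughout the swing, $w_j=0$, every other $k$ with $w_k=0$ has $\mu_k(X)<\mu_j(X)$, and

$$\dot X=-\tfrac12\nabla_\Gamma\mu_j(X),\qquad \dot w_k=-\psi\Big(\ln\frac{\mu_k(X)}{\mu_j(X)}\Big).\tag{3}$$

A direction accumulates debt while it is flatter than the leader and repays it while it is sharper. It takes over when its debt returns to zero.

**Theorem 4.2.** In Setting 3.1, let $x_{\rm init}\in U$ satisfy Assumption 3.2. Let $(X,w)$ be a memory flow on $[0,T]$ with $X(0)=\Phi(x_{\rm init})$. Then, for $t=\lceil\tau/(\eta\rho^2)\rceil$ and uniformly for $\tau$ in compact subsets of $(0,T]$,

$$x(t)\to X(\tau),\qquad -\eta\rho^2\ln|h_k(x(t))|\to w_k(\tau),\qquad L(x(t))=O(\eta^2\rho^2).$$

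In the interior of a swing with leader $j$, the normalized gradient converges to $n_j(X(\tau))$ up to sign. Under the hypotheses of Theorem 3.3, these conclusions hold in probability without Assumption 3.2.

If the top eigenvalue is initially simple, (3) is the flow of Wen et al. until the first crossing. At that time every other direction has positive debt, so the leader does not change. After a transversal crossing, the gradient is therefore asymptotically *orthogonal* to the top eigenspace for a positive amount of rescaled time. In a diagonal network only the leader's block moves, so $\lambda_1$ stalls during this period.

### 4.2 Analysis Overview

Let $\eta\rho g_k$ be the signed length of block $k$ of the gradient, and let $r=\|g\|$. One step multiplies $g_k$ by approximately $1-\mu_k^2/r$. On well-conditioned regions, a potential function keeps $r$ away from $0$ and below every $\mu_k^2$.

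Two consequences follow. No multiplier is near zero, so the rescaled logarithms of the $|g_k|$ have Lipschitz limits. The absolute multipliers are also ordered like the eigenvalues, so the sharpest debt-free direction wins every tie.

When direction $j$ alone is present, $r\approx\mu_j^2/2$ at most steps. The absolute multipliers are then $2\mu_k^2/\mu_j^2-1$, which gives (3). Appendices A and B contain the proof.

## 5 How Badly SAM Can Fail to Minimize Sharpness

For $0<\epsilon\le1/20$ and $0<\alpha\le\epsilon/8$, define

$$\ell_1(\theta)=e^{\alpha\theta+\epsilon\sin\theta+\frac\epsilon4\sin2\theta},\qquad \ell_2(\theta)=e^{\alpha\theta-\epsilon\sin\theta+\frac\epsilon4\sin2\theta}.\tag{4}$$

Since $|\ln(\ell_1/\ell_2)|\le0.1<\frac12\ln\frac43$, the losses that we build from these functions are well-conditioned on all of $\Gamma$.

### 5.1 SAM Can Drive Every Nonzero Eigenvalue to Infinity

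**Theorem 5.1 (Main).** Take $\epsilon=1/20$, $\alpha=1/160$, and any sufficiently small $\beta>0$. On $\mathbb R^4$, let

$$L(p,y)=\tfrac12e^{\beta p_2}\big(\ell_1(p_1)\,y_1^2+\ell_2(p_1)\,y_2^2\big).\tag{5}$$

Then $U=\mathbb R^4$. For almost every $x_{\rm init}$ there is $T^*<\infty$ such that the memory flow from $\Phi(x_{\rm init})$ exists on $[0,T]$ for every $T<T^*$, and both nonzero Hessian eigenvalues tend to infinity as $\tau\uparrow T^*$.

Consequently, let $x_{\rm init}$ have any density and let $A>0$. There is a time $T=T(x_{\rm init},A)<T^*$, independent of $\eta,\rho$, such that full-batch SAM satisfies

$$\mathbb P\Big[\lambda_2\Big(\nabla^2L\big(x(\lceil T/(\eta\rho^2)\rceil)\big)\Big)\ge A\Big]\to1.$$

Sharpness is easy to minimize on this loss. Let $Q$ be either $\lambda_1$ or the trace of the Hessian on $\Gamma$. Then $\partial_{p_2}Q=\beta Q$, so $Q$ has no critical point. Along its subgradient flow $\dot X\in-\frac12\partial Q(X)$ we have $\dot Q\le-\beta^2Q^2/2$, and hence $Q\le2/(\beta^2\tau)$.

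Moreover, (5) is a least-squares loss with two data points, outputs $\sqrt{2F_k}\,y_k$, and zero labels. By Wen et al. (2022, Theorem 5.4), SAM with batch size one tracks the gradient flow of the trace on every finite horizon. This gives the table in Section 1.

The example also limits what can be proved *with* an eigengap. Adding $\delta\sqrt{F_1F_2}\,y_1y_2$ to (5), with $0<\delta<1$, opens a gap on all of $\Gamma$. For fixed $\eta,\rho$, a finite well-defined trajectory depends continuously on $\delta$. So the required smallness of $\eta,\rho$ in the full-batch theorem cannot be made independent of the gap.

### 5.2 SAM Can Climb Any Landscape

**Theorem 5.2.** Let $\sigma:\mathbb R^d\to(0,\infty)$ be smooth, let $K$ be a compact set containing no critical point of $\sigma$, and let $\delta>0$. There is a smooth loss (2) with $|\ln(F_k/\sigma)|\le\delta$ on $\mathbb R^d$ and the following property. From almost every point of $K$, the memory flow moves along the gradient line of $\sigma$ through that point and traverses its entire ascending part, up to its first exit from $K$.

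By Theorems 3.3 and 4.2, randomly initialized SAM tracks these paths. Theorems 5.1 and 5.2 are proved in Appendix D.

### 5.3 The Flattest Minimizer Can Repel SAM

The instability behind these examples does not need oscillating coefficients.

**Theorem 5.3.** In (2), let $d=1$, $F_1(0)=F_2(0)=\lambda>0$, and $F_1'(0)>0>F_2'(0)$. Thus $0$ is a strict local minimizer of $\lambda_1$. With derivatives evaluated at $0$, put

$$\kappa=2-\frac{\lambda}{|F_1'|+|F_2'|}\Big(\frac{F_1''}{|F_1'|}+\frac{F_2''}{|F_2'|}\Big).$$

- If $\kappa>0$, there is a neighborhood of $0$ that the memory flow leaves from every nonzero starting point in it.
- If $\kappa<0$, the memory flow from every sufficiently small nonzero starting point converges to $0$, crossing it infinitely often.

For the cubic loss $\frac12(1+p)y_1^2+\frac12(1-p)y_2^2$, the sharpness $1+|p|$ is convex, yet $\kappa=2$ and its minimizer is repelling.

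For either sign of $\kappa$, paths started near $0$ traverse the same interval in both directions. Hence no equation $\dot X=V(X)$ on $\Gamma$ describes SAM, whether or not $V$ is a gradient. The proof is in Appendix E.

## 6 Conclusion

For general smooth losses, the guarantee that full-batch SAM reduces sharpness ends at the first eigenvalue crossing. Beyond it, SAM can remember which directions it suppressed, leave a flattest minimizer, and increase sharpness by an arbitrary factor.

Our results have three limitations. The mechanism uses the exact invariance of the sets $\{h_k=0\}$, and we do not claim that it survives injected noise or a fixed generic perturbation of the loss. The limit theorem requires a well-conditioned spectrum and gives no rate. For $M>2$, we have not proved that Assumption 3.2 holds generically.

## References

- S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.
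- C. Baesens. Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. *Physica D* 53, 1991.
- P. Bartlett, P. Long, O. Bousquet. The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. *JMLR*, 2023. arXiv:2210.01513.
- A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
- E. M. Compagnoni, L. Biggio, A. Orvieto, F. Proske, H. Kersting, A. Lucchi. An SDE for modeling SAM: theory and insights. arXiv:2301.08203, 2023.
- Y. Dai, K. Ahn, S. Sra. The crucial role of normalization in sharpness-aware minimization. arXiv:2305.15287, 2023.
- A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530, 2021.
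- A. Damian, E. Nichani, J. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
- P. De Maesschalck, S. Schecter. The entry–exit function and geometric singular perturbation theory. *J. Differential Equations* 260, 2016.
- R. Durrett, J. Mayberry. Traveling waves of selective sweeps. *Ann. Appl. Probab.* 21, 2011.
- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- H. Luo, T. Truong, T. Pham, M. Harandi, D. Phung, T. Le. Explicit eigenvalue regularization improves sharpness-aware minimization. NeurIPS, 2024. arXiv:2501.12666.
- A. Neishtadt. Persistence of stability loss for dynamical bifurcations I. *Differential Equations* 23, 1987.
- P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports* 361, 2002.
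- D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. arXiv:2306.09850, 2023.
- K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.

## A Proof Setups

Fix a compact $K\subset\Gamma$ and work in a sufficiently small neighborhood of it. The nearest-point projection $\pi$ onto $\Gamma$ is smooth there, and

$$G:=\|\nabla L\|\asymp\sqrt L\asymp\|h\|\asymp\|x-\pi(x)\|.$$

A superscript $+$ denotes the value after one SAM step. For $G>0$, define

$$g_k=\frac{F_k\|\nabla h_k\|h_k}{\eta\rho},\quad r=\|g\|,\quad u=\frac gr,\quad \hat u=\frac{\nabla L}G,\quad b_k=\mu_k^2.$$

Block $k$ of $\nabla L$ is exactly $\eta\rho g_kn_k$, and the $p$ block is $O(G^2)$. Hence

$$G=\eta\rho r(1+O(G^2)),\qquad \hat u=\sum_ku_kn_k+O(G).\tag{6}$$

**Lemma A.1.** For a sufficiently large constant $R$, if $G\ge R\eta\rho$ then

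$$L^+\le(1-c\eta)L,\qquad \|x^+-x\|\le C(\sqrt L-\sqrt{L^+}).$$

Once $G<R\eta\rho$, we have $r=O(1)$ for as long as the iterates stay in the neighborhood.

*Proof.* By (6), the curvature of $L$ in direction $\hat u$ is at least $c$ along the ascent segment. Also $\|x^+-x\|\le C\eta(G+\rho)$. Therefore

$$L^+\le L-c\eta G(G+\rho)+C\eta^2(G+\rho)^2.$$

When $G\ge R\eta\rho$, the last term is at most half the size of the middle one. Both inequalities then follow from $G\asymp\sqrt L$. When $G<R\eta\rho$, the step has length $O(\eta\rho)$, so $L^+=O(\eta^2\rho^2)$. The two cases together give the last claim. ∎

**Lemma A.2.** Suppose $0<r=O(1)$, and put $\gamma_k=1-\eta\mu_k-b_k/r$. Then

$$g_k^+=g_k\big(\gamma_k+O(\rho/r)\big),\tag{7}$$

$$\pi(x^+)-\pi(x)=-\frac{\eta\rho^2}2\sum_ku_k^2\,\nabla_\Gamma\mu_k(\pi(x))+O(\eta^2\rho^2).\tag{8}$$

*Proof.* The ascent step moves block $k$ by $\rho u_kn_k(1+O(G^2))$. At the perturbed point, the residual is therefore

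$$\tilde h_k=h_k+\rho u_k\|\nabla h_k\|(1+O(\rho))=h_k\Big(1+\frac{\mu_k}{\eta r}\Big)(1+O(\rho)).$$

The descent step moves block $k$ by $-\eta\tilde h_k(F_k\nabla h_k+O(\rho))$. Thus $h_k^+=h_k-\eta\mu_k\tilde h_k(1+O(\rho))$. The coefficient $F_k\|\nabla h_k\|$ changes by a factor $1+O(\eta\rho)$, and (7) follows.

For (8), let $\bar x=\pi(x)$ and let $P$ be the tangent projection at $\bar x$. We have

$$\pi(x^+)-\pi(x)=P(x^+-x)+O(\eta^2\rho^2).$$

The perturbed point is $\bar x+v$, where $v=\rho\sum_ku_kn_k(\bar x)+O(\eta\rho)$. Since $P\nabla^2L(\bar x)=0$,

$$P\nabla L(\bar x+v)=\tfrac12P\nabla^3L(\bar x)[v,v]+O(\rho^3).$$

Now differentiate $\nabla^2L=\sum_k\mu_kn_kn_k^\top$ along $\Gamma$. A derivative of $n_k$ lies in block $k$ and is orthogonal to $n_k$, so it is orthogonal to every $n_i$. Hence $P\nabla^3L[n_i,n_k]$ equals $\nabla_\Gamma\mu_k$ for $i=k$ and vanishes otherwise. ∎

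Let $\underline b=\min_kb_k$ and $\overline b=\max_kb_k$. We use the potential $J$ of Bartlett et al. (2023) and a shift of it:

$$J=\sum_k\Big(1-\frac{\eta\mu_k}2\Big)\frac{g_k^2}{b_k}-r,\qquad Z=J+\frac{\underline b}4.$$

**Lemma A.3.** If $0<r=O(1)$, then

$$J^+-J=-\frac\eta2\sum_k\frac{(g_k+g_k^+)^2}{\mu_k}-\big(r^++\langle u,g^+\rangle\big)+O(\rho),\tag{9}$$

$$Z^+\le(1-c\eta)Z+o(\eta).\tag{10}$$

If $K$ is well-conditioned, there is $c_0>0$ such that

$$Z\le c_0\quad\Longrightarrow\quad c_0\le r\le\underline b-c_0.\tag{11}$$

*Proof.* At a cost of $O(\rho)$, freeze the $\mu_k$ and take $g_k^+=\gamma_kg_k$. With $a_k=1-\eta\mu_k/2$, we then have $g_k+g_k^+=2a_kg_k-b_ku_k$. This gives

$$\frac{a_k}{b_k}\big((g_k^+)^2-g_k^2\big)=-\frac{\eta}{2\mu_k}(g_k+g_k^+)^2-u_k(g_k+g_k^+).$$

Summing over $k$ and adding $r-r^+$ proves (9). Next,

$$g_k+g_k^+=u_k(2r-b_k)+O(\eta),\qquad J=\sum_ku_k^2\Big(\frac{(2r-b_k)^2}{4b_k}-\frac{b_k}4\Big)+O(\eta).\tag{12}$$

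Thus $Z\le C\|g+g^+\|^2+O(\eta)$. Since $r^++\langle u,g^+\rangle\ge0$ and $\rho=o(\eta)$, (9) implies (10).

Finally, $Z\ge r^2/\overline b-r+\underline b/4-O(\eta)$. This quadratic has its minimum at $\overline b/2\in(0,\underline b)$. Its values at $0$ and $\underline b$ are $\underline b/4$ and $\underline b(\underline b/\overline b-3/4)$. Both are uniformly positive on a well-conditioned compact set, which proves (11). ∎

## B Analysis for Full-Batch SAM (Proof of Theorem 4.2)

Choose a well-conditioned compact neighborhood $K\subset\Gamma$ of $X([0,T])$.

### B.1 Phase I

SAM is a gradient step with error $O(\eta\rho)$. For fixed $T_0$, its first $T_0/\eta$ steps therefore converge to gradient flow. Given $\delta>0$, we can choose $T_0$ so that the iterate is then within $\delta$ of $\Phi(x_{\rm init})$.

Let $t_0$ be the first step with $G<R\eta\rho$. Lemma A.1 gives $t_0=O(\ln(1/\rho)/\eta)$ and bounds the remaining path length up to $t_0$ by $C\delta$. As $\delta$ is arbitrary, $x(t_0)\to\Phi(x_{\rm init})$.

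From $t_0$ on, $r=O(1)$. By (8), the iterates between $t_0$ and $t_{\rm I}$ lie in a set of diameter

$$O\big(\eta\rho+\rho^2\ln^2(1/\rho)\big)=o(\eta).\tag{13}$$

By (10), $Z\le c_0$ at step $t_{\rm I}$ and at every later step until $\pi(x)$ leaves $K$.

### B.2 Phase II

At step $t_{\rm I}+\lfloor\tau/(\eta\rho^2)\rfloor$, consider $\pi(x)$ and the quantities $-\eta\rho^2\ln|g_k|$. Freeze them if $\pi(x)$ leaves $K$.

By (11), the gradient is nonzero and $-\gamma_k\in[c,C]$. By (7) and (8), all these quantities have increments $O(\eta\rho^2)$. Their initial values converge to $(X(0),0)$ by Assumption 3.2. The Arzelà–Ascoli theorem gives, along a subsequence of any subsequence, a uniform Lipschitz limit $(Y,v)$ on $[0,T]$. Since $r\asymp1$, we have $\min_kv_k=0$ at all times.

Let $\tau_*$ be the largest time up to which $(Y,v)=(X,w)$. Suppose $\tau_*<T$, and let $j$ be the leader of $(X,w)$ at $\tau_*$. For a short time after $\tau_*$ no freezing occurs. We claim that $v_k>0$ there for every $k\ne j$.

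- If $v_k(\tau_*)>0$, this follows from continuity.
- If $v_k(\tau_*)=0$, then $\mu_k<\mu_j$ nearby. Both multipliers are negative, so $|\gamma_k|\le(1-c)|\gamma_j|$. By (7), $v_k(\tau)-v_j(\tau)\ge c(\tau-\tau_*)$.

Thus on some interval $(\tau_*,\tau_*+\delta]$ we have $v_j=0$, and $u_j^2\to1$ locally uniformly. Equation (8) yields $\dot Y=-\frac12\nabla_\Gamma\mu_j(Y)$ there.

Summing (9) shows that the time average of $\|g+g^+\|^2$ over this interval is $O(\rho^2+\rho/\eta)=o(1)$. By (12), the time average of $|2r-b_j|$ tends to zero. The function $\ln|\gamma_k|$ is uniformly Lipschitz in $r$ on the range (11). Hence (7) yields $\dot v_k=-\ln(2b_k/b_j-1)$.

Both pairs therefore solve (3) with leader $j$ just after $\tau_*$. Uniqueness for this ODE contradicts the definition of $\tau_*$, so $(Y,v)=(X,w)$ on $[0,T]$.

The time shift $\eta\rho^2t_{\rm I}$ tends to zero, as does $\eta\rho^2\ln|g_k/h_k|$. Also $x-\pi(x)=O(\eta\rho)$. This proves the three displayed conclusions.

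In the interior of a swing, $w_k>0$ for every $k\ne j$. Indeed, a zero would force $\dot w_k>0$, making $w_k$ negative just before it. So $u_j^2\to1$, and (6) gives the alignment.

Under the hypotheses of Theorem 3.3, every subsequence has a further subsequence along which Assumption 3.2 holds almost surely. Applying the deterministic result along it gives convergence in probability. ∎

## C Non-degeneracy from Random Initialization (Proof of Theorem 3.3)

Let $\mathcal T$ be the SAM map. With $H=\nabla^2L(x)$ and $\tilde H=\nabla^2L(x+\rho\hat u)$,

$$\partial\mathcal T=I-\eta\tilde H-\frac{\eta\rho}G\,\tilde H(I-\hat u\hat u^\top)H.\tag{14}$$

Put $\omega=\min\{G/(\eta\rho),|\det\partial\mathcal T|\}$, with $\omega=0$ when $G=0$. Call a step *critical* if $\omega<\eta^2$. We show that critical steps are too few to concentrate the law of the iterates.

Enlarge $R$ so that $G\ge R\eta\rho$ implies $\|\partial\mathcal T-I\|\le1/2$ on the compact region under consideration. Then no step before $t_0$ is critical. The estimates of Appendix B.1 apply for as long as the iterates are defined.

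### C.1 Counting Critical Steps

**Lemma C.1.** Fix $x_{\rm init}\in U\setminus\Gamma$ such that $\Phi(x_{\rm init})$ is well-conditioned with $\mu_1\ne\mu_2$. There are $O(\ln\ln(1/\eta))$ critical steps before $t_{\rm I}$.

*Proof.* Assume $\Delta=b_1-b_2>0$. Let $H_0=\nabla^2L(\pi(x))$ and $u_0=\sum_ku_kn_k(\pi(x))$. By (6) and (14),

$$\partial\mathcal T=I-\eta H_0+O(\eta\rho)-r^{-1}\tilde H(I-u_0u_0^\top)H_0.$$

The last matrix has rank at most one, and $\tilde H=H_0+O(\rho)$. The rank-one determinant formula gives

$$\det\partial\mathcal T=(1-\eta\mu_1)u_1^2\gamma_2+(1-\eta\mu_2)u_2^2\gamma_1+O(\rho/r).\tag{15}$$

Hence every critical step is of one of two types:

- **(a)** $r=O(\eta^2)$, and so $J=O(\eta^2)$.
- **(b)** $|\det\partial\mathcal T|<\eta^2$, and so $r=u_1^2b_2+u_2^2b_1+O(\eta)$.

In either case $Z>c_0$, by (11). The set $\{Z\le c_0\}$ is forward invariant, by (10). So from $t_0$ to the last critical step we have $Z>c_0$, and $J$ falls by at least $c\eta$ per step. In particular, type (a) occurs at most once.

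Fix a small constant $\delta>0$. Split this stretch of time into $O(\delta^{-2})$ epochs, in each of which $J$ varies by at most $\delta^2$. Consider the first step of type (b) in an epoch. We may assume it is not the last step of the epoch.

At this step, (7) gives $g^+=\Delta(-u_1^3,u_2^3)+o(1)$. Writing $a=u_2^2$,

$$r^++\langle u,g^+\rangle=\Delta\big(\sqrt{1-3a+3a^2}-1+2a\big)+o(1)\ge\Delta a/2+o(1).$$

By (9), $a=O(\delta^2)$. Thus $z:=|g_2/g_1|=O(\delta)$ and $r=b_2+O(\delta^2)$. It follows that $J=b_2^2/b_1-b_2+O(\delta^2)$ throughout the epoch.

We claim that, along every second step from here to the end of the epoch, $|r-b_2|\le\delta$ and $z$ does not increase. Suppose this holds up to one such step. By (7), the next two values of $r$ are $\Delta+O(\delta)$ and $b_2+O(\delta)$. Over these two steps, $z$ is multiplied by

$$O(|\gamma_2|+\rho)=O(\delta),\tag{16}$$

with $\gamma_2$ evaluated at the first step. After the two steps, $J=r^2/b_1-r+O(\delta^2)$. The derivative of $r^2/b_1-r$ at $b_2$ exceeds $1/2$. Comparing with the value of $J$ in the epoch improves the estimate to $|r-b_2|=O(\delta^2)\le\delta$, which proves the claim.

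The intermediate steps have $r=\Delta+O(\delta)$ with $\Delta<b_2/3$, so they are not critical. At each critical step, (15) gives $|\gamma_2|\le Cz^2+o(\eta)$.

- If $z>\eta$, then by (16), $z$ is replaced by at most $Cz^2\le z^{3/2}$ two steps later. This happens $O(\ln\ln(1/\eta))$ times.
- If $z\le\eta$, then $\gamma_2=o(\eta)$. Together with (13), this determines $r$, and hence $J$, up to $o(\eta)$. Since $J$ falls by $c\eta$ per step, this happens at most once.

Summing over the epochs completes the proof. ∎

### C.2 Propagating a Density Bound

**Lemma C.2.** Fix compact sets $K\subset\Gamma$ and $\mathcal K\subset\mathbb R^D$. Let $0<\vartheta\le\eta^2$.

1. In a fixed small neighborhood of $K$, the set $\{\omega<\vartheta\}$ has volume at most $C\vartheta^{1/D}$.
2. If a measure supported on $\mathcal K\cap\{\omega\ge\vartheta\}$ has density at most $A$, its image under $\mathcal T$ has density at most $A(\vartheta\rho)^{-C}$.

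*Proof.* (1) The set lies in $\{r\le2R\}$. The map $x\mapsto(\pi(x),\eta\rho g)$ is a smooth change of coordinates that does not depend on $\eta,\rho$. Write $g=ru$.

Both $x$ and $\nabla L/(\eta\rho r)$ extend smoothly, as functions of $(\pi(x),r,u,\eta,\rho)$, to $\eta\rho r=0$. There the second equals the unit vector $u_0$. By (14), $\det(r\,\partial\mathcal T)$ also extends smoothly. At $\eta=\rho=0$ it is a monic polynomial of degree $D$ in $r$. Its $D$th derivative in $r$ is therefore at least $1/2$ for small $\eta,\rho$.

We use the sublevel estimate (Carbery et al., 1999): if $|f^{(D)}|\ge1/2$ on an interval, then $\{|f|\le s\}$ has length at most $C_Ds^{1/D}$. Apply it in $r$ with $s=(2R)^D\vartheta$ and integrate over the other coordinates. The set $\{G/(\eta\rho)<\vartheta\}$ contributes a further $O(\vartheta)$.

(2) At a point of the support, $G\ge\vartheta\rho^2$. On the ball of radius $cG$ around it, the first two derivatives of $\mathcal T$ are at most $(\vartheta\rho)^{-C}$. The same kind of bound holds for $(\partial\mathcal T)^{-1}$ at the center, since $|\det\partial\mathcal T|\ge\vartheta$.

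Thus $\mathcal T$ is injective on a ball of radius $(\vartheta\rho)^C$ around each point of the support. Every point then has at most $(\vartheta\rho)^{-C}$ preimages in the support, after enlarging $C$. The change-of-variables formula gives the claim. ∎

*Proof of Theorem 3.3.* Let $N=\lceil\sqrt{\ln(1/\eta)}\rceil$. By Appendix B.1, Lemma C.1 and Fatou's lemma, we may discard an event of arbitrarily small limiting probability and assume the following:

- The initial density is bounded.
- The iterates stay in a fixed compact set $\mathcal K$.
- The critical steps, and $x(t_{\rm I})$ if it is defined, lie near a fixed compact $K\subset\Gamma$.
- There are at most $N$ critical steps.

Fix the set of critical times, for which there are at most $2^{t_{\rm I}}$ choices. We follow the unnormalized law of the trajectories that have so far been consistent with this set.

Take $E_0=C_1t_{\rm I}\ln(1/\rho)$ with $C_1$ large. By Lemma C.2(2), the initial density bound times the factors from all noncritical steps is at most $e^{E_0}$. Define

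$$\vartheta_i=e^{-2DE_{i-1}},\qquad E_i=C_2E_{i-1},$$

where the constant $C_2$ is large enough that $e^{E_{i-1}}(\vartheta_i\rho)^{-C}\le e^{E_i}$.

At the $i$th critical step, discard the trajectories with $\omega<\vartheta_i$. This includes those with zero gradient. By induction, the density just before this step is at most $e^{E_{i-1}}$. By Lemma C.2(1), the discarded mass is at most $Ce^{-E_{i-1}}\le Ce^{-E_0}$.

The surviving law at $t_{\rm I}$ has density at most $e^{E_N}$. It gives mass at most $Ce^{-E_N}$ to $\{\min_k|h_k|\le e^{-2E_N}\}$. Summed over all sets of critical times, the exceptional mass is at most $C2^{t_{\rm I}}(N+1)e^{-E_0}\to0$. Finally, since $\rho\le\eta$,

$$\eta\rho^2E_N=O\big(\rho^2\ln^3(1/\rho)\,C_2^N\big)\to0.\qquad∎$$

## D Analysis of the Ratchet (Proofs of Theorems 5.1 and 5.2)

### D.1 Debt Is Repaid More Slowly Than It Is Incurred

**Lemma D.1.** For $0\le\xi<\frac12\ln2$, we have $-\psi(-\xi)\ge e^{2\xi}\psi(\xi)$.

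*Proof.* Let $v=e^{2\xi}-1$. Then $-\psi(-\xi)=2\operatorname{artanh}v$ and $\psi(\xi)=2\operatorname{artanh}\frac v{1+v}$. The function $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$, which gives the inequality. ∎

### D.2 Successive Swings Move Uphill

In both theorems, (3) reduces to

$$\dot\theta=-\tfrac12m\,\ell_j'(\theta),\qquad\dot w_k=-\psi\big(\ln(\ell_k/\ell_j)\big),$$

for a scalar $\theta$ and a factor $m>0$. In the clock $ds=\frac12m\ell_j\,d\tau$, this reads

$$\frac{d\theta}{ds}=-(\ln\ell_j)'(\theta),\qquad\frac{dw_k}{ds}=-\frac{2\psi(\ln(\ell_k/\ell_j))}{m\ell_j}.\tag{17}$$

The functions (4) cross at the points $n\pi$. At offset $v=\theta-n\pi$, they are, in some order,

$$\ell_\pm=\exp\big(\alpha n\pi+\alpha v\pm\epsilon\sin v+\tfrac\epsilon4\sin2v\big).$$

Their logarithmic derivatives $\alpha+\epsilon(\cos^2v\pm\cos v-\frac12)$ are even in $v$. Set

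$$a_*=\arccos\frac{\sqrt{3-4\alpha/\epsilon}-1}2\in(1.19,1.28).$$

Within $[-\pi,\pi]$, the branch $\ell_+$ increases exactly on $|v|<a_*$, and $\ell_-$ decreases exactly on $|v|<\pi-a_*$. We call the interval of offsets $(a_*-\pi,a_*)$ the $n$th *cell*. It is the basin of the local minimum $n\pi$ of $\max(\ell_1,\ell_2)$. The cells cover the line except for their endpoints.

**Lemma D.2.** There are $\nu,S>0$, depending only on $\epsilon$, with the following property. Suppose $|d\ln m/ds|\le\nu$. Suppose also that $m$ is a function of $\theta$, or that $d\ln m/ds$ is a nonpositive constant. For all but countably many $\theta(0)$, there are infinitely many swings, and $\theta\ge\theta(0)-\pi$ throughout. All but finitely many swings last at most $S$ in the clock $s$ and end one cell to the right of where they began.

*Proof.* Constants in this proof depend only on $\epsilon$. We decrease $\nu$ finitely many times.

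*Step 1: The two kinds of swing.* At the start of a swing both debts vanish, so the larger branch leads.

A *right swing* starts at offset $-a$, with $0<a<\pi-a_*$, and is led by $\ell_-$. A *left swing* starts at offset $a$, with $0<a<a_*$, and is led by $\ell_+$. The other branch incurs debt until the crossing and repays it afterwards.

The leader moves monotonically toward its own local minimum, where it is strictly smaller than the other branch. During this motion $m$ is bounded above, so the debt is repaid in finite time. A right swing thus ends at an offset $a'\in(0,\pi-a_*)$, and a left swing ends at an offset $-a'$ with $a'\in(0,a_*)$.

Along a given branch, $m$ is a fixed function of $\theta$ up to a constant factor. Rescale the debt so that $m\ell_j=1$ at the crossing. Let $B(v)$ and $P(v)$ be the debt incurred and repaid per unit length at distance $v$ before and after the crossing. The endpoint is determined by

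$$\int_0^aB(v)\,dv=\int_0^{a'}P(v)\,dv.\tag{18}$$

So $a'$ is strictly increasing in $a$. Only countably many starting points can therefore lead to a swing that ends at a cell endpoint. We exclude these, together with the crossings and cell endpoints themselves.

*Step 2: Swings overshoot.* The speeds $|d\theta/ds|$ at offsets $\pm v$ are equal, and $\ln(\ell_+/\ell_-)=2\epsilon\sin v$. Let $s(v)$ be the clock time needed to travel between these two offsets. For $v\le\pi/2$ in the range of the swing, Lemma D.1 and (17) give

$$\ln\frac{B(v)}{P(v)}\ge4\epsilon\sin v-(2\alpha v+3\epsilon\sin v)-\nu s(v)\ge\frac\epsilon2\sin v-\nu s(v).\tag{19}$$

Here the term in parentheses bounds the change of $\ln\ell_j$, and $\nu s(v)$ bounds the change of $\ln m$.

In a right swing, the speed is at least $3\epsilon/8$ on $|v|\le\pi/2$, so $s(v)\le Cv$. For small $\nu$, it follows that $P(v)\asymp v$ and $B(v)-P(v)\ge cv^2$ on this range. If $a\le\pi/2$, then (18) gives $a'\ge\pi/2$ or $(a')^2-a^2\ge ca^3$. Using monotonicity for larger $a$, we obtain a constant $c_1\in(0,1/4]$ such that

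$$a'\ge\min(a+c_1a^2,\ \pi/2)\quad\text{for every right swing}.\tag{20}$$

In a left swing, the speed is bounded below on $|v|\le a_*-c_1/2$. After decreasing $\nu$, (19) gives $B\ge P$ there. Hence

$$a'\ge\min(a,\ a_*-c_1/2)\quad\text{for every left swing}.\tag{21}$$

*Step 3: Escape to the right.* A left swing never leaves its cell. Suppose the path stayed in one cell forever. By (20) and (21), some right swing would start with $a\ge a_*-c_1/2>1$. By (20) it would end beyond $a_*$, a contradiction.

A right swing with $a'>a_*$ ends in the next cell, at offset $-(\pi-a')$, and $\pi-a'>a_*$. By (20), the following swing is a right swing ending at an offset of at least $a_*+c_1$. By induction, every later swing advances by one cell. All but finitely many of them start with $a\le\pi-a_*-c_1$.

*Step 4: Duration.* Such a swing either ends or reaches offset $\pi/2$ within clock time $C$, and its rescaled debt is then at most $C$. Beyond $\pi/2$ we have $\psi\ge c$. By (17), the debt falls at rate at least $ce^{-\nu s}$, with $s$ measured from the crossing. For small $\nu$, it is exhausted within a fixed clock time. ∎

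### D.3 Proof of Theorem 5.1

Along gradient flow on (5), we have $\frac d{dt}\|y\|^2=-4L$ and $\|\dot p\|\le CL$. So $p$ has finite path length, the $F_k$ stay bounded below, and $y\to0$. Thus $U=\mathbb R^4$.

On $\Gamma$, take $\theta=p_1$ and $m=e^{\beta p_2}$. Equation (3) gives (17), with $d\ln m/ds=-\beta^2$. Let $\beta^2\le\min(\nu,\alpha/S)$.

By Lemma D.2, outside a countable set of initial $p_1$, during the $n$th swing we have

$$\ln\mu_k\ge\alpha\pi n-\beta^2Sn-O(1)\ge\alpha(\pi-1)n-O(1),\qquad k=1,2.$$

Both eigenvalues therefore tend to infinity. Since $d\tau=2\,ds/\mu_j$, the durations of the swings are summable, so $T^*<\infty$.

The map $\Phi$ is a submersion near $\Gamma$. It is invariant under gradient flow, whose finite-time maps are local diffeomorphisms, so it is a submersion on all of $U$. The exceptional landing points thus have a null preimage.

For every other $x_{\rm init}$, let $T$ be the first time in $[T^*/2,T^*)$ with $\min_k\mu_k(X(T))\ge A+1$. Theorems 3.3 and 4.2, with continuity of the Hessian, give the claim about SAM. ∎

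### D.4 Proof of Theorem 5.2

Choose $\epsilon\le\min(1/20,4\delta/5)$. Put $\theta=\alpha^{-1}\ln\sigma$ and $F_k=\ell_k(\theta)$. Then $|\ln(F_k/\sigma)|\le5\epsilon/4\le\delta$.

Both $\nabla F_k$ are parallel to $\nabla\sigma$, so the memory flow stays on one gradient line of $\sigma$. On that line it satisfies (17), with $m=\|\nabla\theta\|^2$ a function of $\theta$.

Let $K'$ be a compact neighborhood of $K$ without critical points of $\sigma$. Along gradient arcs in $K'$, we have $|d\ln m/d\theta|\le C\alpha$. Extend $m$ as a constant beyond each end of such an arc. Since $|d\theta/ds|\le1$, Lemma D.2 applies for sufficiently small $\alpha$.

The lemma shows that $\theta$ never falls more than $\pi$ below its initial value. This corresponds to a distance $O(\alpha)$, so a path started in $K$ does not leave $K'$ in the descending direction. In the extended system $\theta\to\infty$, so the path traverses the whole ascending arc. The exceptional starting points are countable on each arc, and hence form a null set by Fubini's theorem in flow-box coordinates. ∎

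## E Stability of a Crossing (Proof of Theorem 5.3)

Use $\xi=\ln(F_1/F_2)$ as a coordinate near $0$. Its derivative at $0$ is $\xi_p=(|F_1'|+|F_2'|)/\lambda>0$, and all nearby points are well-conditioned.

Under leader $k$, the time spent per unit of $\xi$ is $q_k=2/(|F_k'|\xi_p)$. Write

$$q_k(\xi)=q_k(0)\big(1+\chi_k\xi+O(\xi^2)\big).$$

Since $q_1/q_2=|F_2'|/|F_1'|$, we have $\chi_1-\chi_2=\kappa-2$.

A swing from $\xi=a>0$ has leader 1 and ends at $-a'$. The next has leader 2 and ends at $a''$. By (3), these endpoints are determined by

$$\int_{-a'}^a\psi(-\xi)q_1(\xi)\,d\xi=0,\qquad\int_{-a'}^{a''}\psi(\xi)q_2(\xi)\,d\xi=0.$$

Each integrand has a simple zero at $0$, so the endpoints exist for small $a$. Inserting $\psi(\xi)=4\xi-4\xi^2+O(\xi^3)$ gives

$$a'=a+\tfrac23(1+\chi_1)a^2+O(a^3),\qquad a''=a'+\tfrac23(1-\chi_2)(a')^2+O(a^3).$$

The return map is therefore

$$a''=a+\tfrac23\kappa a^2+O(a^3).$$

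If $\kappa>0$, every small positive amplitude increases until it leaves a fixed neighborhood of $0$.

If $\kappa<0$, the amplitude after $n$ returns is $\Theta(1/n)$. Each return takes time comparable to its amplitude, so the flow exists for all time and converges to $0$.

A start at $\xi<0$ reduces to these cases after one swing. ∎
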